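# The Price of Conditional Inference for Secondary Outcomes in Clinical Trials That Stop Early

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clinical trials with interim monitoring, the attention paid to a confidence interval depends on when and why the trial stopped. Intervals with correct coverage given this information are available, but they can be extremely wide. We determine how many additional patients are needed to remove this defect when the stopping rule may be redesigned. We work in the Brownian model as the significance level tends to zero, and let $n$ be the smallest expected sample size of a sequential test of the primary outcome. Equal-tailed conditional intervals for a correlated secondary outcome can be asymptotically as short as Wald intervals if and only if the number of additional patients is of larger order than $n^{1/2}$. Above this threshold we find the trade-off between sample size and width, with its sharp constant. In particular, fully matching the Wald width of the fastest test costs $\{3.117\ldots+o(1)\}(\rho n/\theta_p)^{2/3}$ patients, where $\rho$ is the correlation between the outcomes and $\theta_p$ is the primary effect. Continuing past a fixed boundary costs $\rho n$ patients. The lower bounds cover all stopping rules, including those that monitor the secondary outcome. They are attained by drawing the height of a simple boundary from a squared Airy density, which yields an exact conditional pivot at every significance level.

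## 1 Introduction

### 1.1 Review

A trial stopped early for benefit is read differently from one that runs to its planned end. Pan et al. (2025) argue that a confidence interval (CI) for a primary or secondary outcome should therefore keep its coverage conditional on each possible result of the trial. They construct such CIs from the truncated normal pivot of Lee et al. (2016). Conditional CIs for the primary outcome were studied by Ohman Strickland and Casella (2003) and Fan and DeMets (2006), and for enrichment designs by Li et al. (2026). The adjustments of Siegmund (1978) and Whitehead et al. (2000) address marginal coverage only.

The obstacle to using conditional CIs is their width. Conditioning discards the information carried by the stopping time (Marschner, 2021), and truncated normal intervals typically have infinite expected length (Kivaranovic and Leeb, 2021). Pan et al. (2025) list this as their first open direction. They suggest changing the stopping rule, for instance by also monitoring a statistic that involves the secondary outcome. This raises a basic question. Can a trial stop nearly as early as possible and still report conditional CIs of ordinary width, and if so, at what cost?

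The established remedy in selective inference is to withhold data from the selection step or to add noise to it (Fithian et al., 2014; Tian and Taylor, 2018; Rasines and Young, 2023; see Neufeld et al., 2026, for a review). Kivaranovic and Leeb (2024) prove that selecting with a fraction $q$ of the data inflates the width by at most $(1-q)^{-1/2}$. This bound approaches one only when selection uses a vanishing share of the sample. Chen and Andrews (2023) study optimal conditional inference after an adaptive experiment, and a recent preprint (arXiv:2612.47301) studies anytime-valid coverage after an interim selection. To our knowledge, the best stopping rule for inference conditional on the stopping time has not been determined.

We answer the question by a construction and matching lower bounds. The construction randomizes one number, the height of the stopping boundary. The lower bounds allow any number of looks, any randomization, any use of the secondary outcome, and any CI whose two limits are conditionally valid.

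Several tools are borrowed. The shape of our boundary and its crossing probability come from the mixture and image methods (Robbins and Siegmund, 1970; Lerche, 1986). Random thresholds are familiar in differential privacy (Dwork and Roth, 2014). We remove the nuisance parameter as Lee et al. (2016) and Pan et al. (2025) do. Our sharp lower bound uses Lagrange multipliers in the spirit of Elliott et al. (2015). The link between second-order efficiency, least Fisher information and an eigenvalue problem is due to Levit (1980) and Bickel (1981).

### 1.2 Example 1: A Fixed Boundary

Let $X_p(t)$ and $X_s(t)$ be the cumulative treatment differences after $t$ patients. We model them as Brownian motions with drifts $\theta_p$ and $\theta_s$, unit variances and known correlation $\rho$. Write
$$X_s=\rho X_p+\sigma V,\qquad \theta_s=\rho\theta_p+\sigma\nu,\qquad \sigma=(1-\rho^2)^{1/2},$$
where $V$ is a Brownian motion with drift $\nu$, independent of $X_p$. We take $0<\rho\le1$. A negative correlation is handled by changing a sign, and $\rho=1$ gives inference on the primary outcome itself.

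Suppose the trial stops at the time $\tau$ when $X_p$ reaches a fixed efficacy boundary. Then $X_p(\tau)$ is a function of $\tau$, so the law of the data given $\tau$ does not involve $\theta_p$. The parameter $\theta_s$ is conditionally unidentified, and no finite CI is valid.

One may enroll $j$ further patients after the crossing. If the crossing occurs at time $n$, the best conditionally unbiased estimator of $\theta_s$ has variance $\rho^2/j+(1-\rho^2)/(n+j)$. This equals the Wald variance $1/n$ when $j=\rho n$. At the correlation $0.61$ that Pan et al. (2025) report for myocardial infarction in SPRINT, such a trial would have to grow by 61%.

### 1.3 Example 2: A Random Boundary

Now stop when $X_p(t)$ reaches $b+\theta_0t/2$, where $\theta_0>0$ is fixed and $b$ is drawn from the density proportional to $1/b$ on $[b_0,b_1]\subset(0,\infty)$. Given $b$, the crossing time has density
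$$b\,t^{-3/2}\phi\{(b+\theta_0t/2-\theta_pt)/t^{1/2}\}.$$
The factor $b$ cancels against the density of $b$. Hence, given $\tau=t$, the variable $X_p(\tau)$ is $N(\theta_pt,t)$ truncated to an interval of length $b_1-b_0$.

The truncation is seldom felt once $b_1-b_0$ is much larger than $t^{1/2}$, while the delay is only of order $b_1-b_0$. This suggests that far fewer than $\rho n$ patients may suffice. This design is efficient only near $\theta_p=\theta_0$, however, and the sharp edges of the density still give infinite expected length. The next section removes both defects.

## 2 Methodology

Let $\theta=(\theta_p,\nu)$. A *design* consists of a bounded stopping time $\tau>0$ and a decision $D\in\{-1,0,1\}$, where $D=\pm1$ rejects $\theta_p=0$ in the corresponding direction. Both may depend on $X_p$, $V$ and auxiliary randomness. Group sequential designs are special cases. The *result* of the trial is $R=(\tau,D)$.

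Fix $\gamma\in(0,1/2)$ and put $z=\Phi^{-1}(1-\gamma)$. An interval $[\hat L,\hat U]$ computed at time $\tau$ is *conditionally valid* if, for every $\theta\in\mathbb R^2$, almost surely
$$\mathrm{pr}_\theta(\theta_s<\hat L\mid R)\le\gamma,\qquad \mathrm{pr}_\theta(\theta_s>\hat U\mid R)\le\gamma. \tag{1}$$

Let $-a=-2.33810\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and let $c$ be the upper $\alpha$ quantile of $\chi^2_3$. Choose a maximal sample size $N$ and a scale $M>0$. Before the trial, draw
$$B=c+M\xi,\qquad \xi\text{ having density } f(x)=\frac{\mathrm{Ai}(x-a)^2}{\mathrm{Ai}'(-a)^2}\,\mathbb 1(x>0). \tag{2}$$
Stop at the first $t\le N$ such that
$$\frac{X_p(t)^2}{t}\ \ge\ B+\log\frac Nt, \tag{3}$$
and let $D$ be the sign of $X_p(t)$. If there is no such $t$, set $\tau=N$ and $D=0$.

To construct the CI, put $Z_p=X_p(\tau)/\tau^{1/2}$ and $Z_s=X_s(\tau)/\tau^{1/2}$. Let $g$ be the density of $B$, let $S(h)=E\{1-e^{(h-B)/2}\}^+$, and define
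$$w_R(y)=\begin{cases}y^2\,g\{y^2-\log(N/\tau)\}\,\mathbb 1(Dy>0),& D=\pm1,\\ S(y^2),& D=0.\end{cases}$$
This weight replaces the truncation indicator in the pivot of Pan et al. (2025). Set
$$G(\mu)=\frac{\int_{-\infty}^0 w_R(Z_p+\rho s)\,\phi(s-\mu)\,ds}{\int_{-\infty}^{\infty} w_R(Z_p+\rho s)\,\phi(s-\mu)\,ds}. \tag{4}$$
Almost surely $w_R$ is positive near $Z_p$. By monotone likelihood ratio, $G$ then decreases continuously and strictly from 1 to 0. Solve $G(\mu_L)=1-\gamma$ and $G(\mu_U)=\gamma$, and report
$$[\hat L,\hat U]=\left[\frac{Z_s+\mu_L}{\tau^{1/2}},\ \frac{Z_s+\mu_U}{\tau^{1/2}}\right]. \tag{5}$$

## 3 Theoretical results

We begin with properties that need no asymptotics. All proofs are in the Supplementary File.

**Proposition 1.** *For all $\alpha\in(0,1)$ and $M,N>0$, the design (2)–(3) has the following properties.*

*(a) If $\theta_p=0$, then $\mathrm{pr}(D\ne0)=\mathrm{pr}(\chi_3^2>B)\le\alpha$, where $\chi^2_3$ is independent of $B$.*

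*(b) Given $R$, the density of $Z_p$ is proportional to $w_R(y)\phi(y-\theta_p\tau^{1/2})$.*

*(c) The interval (5) satisfies both parts of (1) with equality.*

*(d) The estimator $\tau^{-1/2}\{Z_s-\rho(\log w_R)'(Z_p)\}$ is unbiased for $\theta_s$ given $R$.*

To compare designs, fix a rectangle $\Theta=[\theta_1,\theta_2]\times[\nu_1,\nu_2]$ with $0<\theta_1<\theta_2$ and $\nu_1<\nu_2$. Put
$$\lambda=\log(1/\alpha),\qquad n(\theta)=2\lambda/\theta_p^2 .$$
For $k\ge0$, consider three conditions.

- **(C1)** $\mathrm{pr}_{(0,\nu)}(D\neq0)\le\alpha$ for every $\nu$.
- **(C2)** $\mathrm{pr}_\theta(D=1)\ge1-1/\lambda$ for every $\theta\in\Theta$.
- **(C3)** $E_\theta\tau\le n(\theta)+2k/\theta_p^2$ for every $\theta\in\Theta$.

Conditions (C1) and (C2) specify the level and power of the primary test. By the inequality of Wald (1947), they force $E_\theta\tau\ge n(\theta)-O(1)$. Thus $k$ measures the number of patients added to the fastest possible test. Mixture tests achieve $k$ of order $\log\lambda$ (Pollak, 1978). The next proposition shows that every test close to this limit has very wide conditional CIs.

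**Proposition 2.** *Let $\lambda\ge2$ and let a design satisfy (C1)–(C3). For every conditionally valid interval and every $\theta\in\Theta$,*
$$\mathrm{pr}_\theta\left\{\hat U-\hat L\ge\frac{(1-2\gamma)\rho\theta_p}{4(k+4)}\right\}\ge\frac{1-2\gamma}{4}.$$

Let $\omega=\tau^{1/2}(\hat U-\hat L)/(2z)$ be the ratio of the width of a CI to that of the Wald interval. Define
$$W^*(\alpha,k)=\inf\ \sup_{\theta\in\Theta}E_\theta\,\omega,$$
where the infimum is over all designs satisfying (C1)–(C3) and all conditionally valid intervals. Put
$$A=16a^3/27=7.574\ldots$$

**Theorem 3.1.** *Fix $\rho$, $\gamma$ and $\Theta$. Let $\alpha\to0$ with $2\log\lambda\le k\le\lambda/\log\lambda$.*

*(i) If $k=O(\lambda^{1/2})$, then $W^*(\alpha,k)$ lies between two positive multiples of $\lambda^{1/2}/k$.*

*(ii) If $k/\lambda^{1/2}\to\infty$, then*
$$W^*(\alpha,k)=1+\{A+o(1)\}\frac{\rho^2\lambda}{k^2}.$$

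*The order in (i) and the expansion in (ii) are attained by (2), (3) and (5) with $M=3(k-\log\lambda)/a$ and $N=16\lambda/\theta_1^2$.*

Because $W^*$ is nonincreasing in $k$, and $k/\lambda^{1/2}$ may diverge arbitrarily slowly in (ii), it follows that $W^*\to1$ if and only if $k/\lambda^{1/2}\to\infty$.

The attaining design uses only the primary outcome and depends on neither $\rho$ nor $\gamma$. One design is therefore optimal for all secondary outcomes and confidence levels. Monitoring the secondary outcome cannot improve even the constant $A$.

Additional patients also shorten the Wald interval, so they can offset the loss from conditioning entirely. Let $k^*(\alpha)$ be the infimum of those $k$ for which some design satisfying (C1)–(C3) admits a conditionally valid interval with
$$E_\theta(\hat U-\hat L)\le 2z\,n(\theta)^{-1/2}\quad\text{for all }\theta\in\Theta. \tag{6}$$
The right side is the width of the unadjusted interval at the sample size of the fastest test.

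**Theorem 3.2.** *As $\alpha\to0$,*
$$k^*(\alpha)=\{1+o(1)\}\,(2A\rho^2\lambda^2)^{1/3}.$$
*Equivalently, the allowance $2k^*/\theta_p^2$ of additional patients is $\{4a/3+o(1)\}\{\rho\, n(\theta)/\theta_p\}^{2/3}$.*

Theorem 3.2 also holds for group sequential designs with looks spaced $o(\lambda^{2/3})$ apart. Between looks the path is a Brownian bridge, whose law is free of $\theta$, so it can be simulated. Apply the continuous procedure to the simulated path and stop at the next look. The reported result is a function of $R$, so (1) is inherited, and the sample size grows by at most one spacing.

Finally, the random boundary also protects readers who use the unadjusted interval. This requires no knowledge of $\rho$.

**Proposition 3.** *For the attaining design in Theorem 3.1, let $d_\theta(R)$ be the total variation distance between $N(0,1)$ and the law of $Z_s-\theta_s\tau^{1/2}$ given $R$. For small $\alpha$,*
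$$\sup_{\theta\in\Theta}E_\theta\, d_\theta(R)\le C\lambda^{1/2}/k,$$
*where $C$ depends only on $\Theta$.*

Suppose a reader uses the Wald interval with a probability that is an arbitrary, unknown function of $R$. By Proposition 3, the coverage among the intervals used differs from $1-2\gamma$ by at most $C\lambda^{1/2}/\{k\,\mathrm{pr}(\text{used})\}$.

## 4 Discussion

Early stopping and precise conditional inference are compatible to first order. With a fixed boundary, the stopping time determines the primary estimate, and conditioning leaves no information about the primary effect. A boundary that varies over many standard errors restores almost all of that information, and as $\alpha\to0$ this takes a vanishing fraction of the sample. The protection concerns selection on when and why the trial stopped. It does not extend to arbitrary selection on $B$ as well, for which Example 1 rules out any finite interval.

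Two directions remain open. First, the optimality results are asymptotic, and $\lambda$ is only about 3 at $\alpha=0.05$. Proposition 1 holds exactly at that level, but the expansions should not be used there as numerical approximations. We have not determined the best law of $B$ at a fixed level, nor the constant in Theorem 3.1(i).

Second, we have assumed Gaussian increments with known covariance and have controlled each tail separately. If only the total error $2\gamma<1/2$ is controlled, the proof of Proposition 2 still applies with $1-4\gamma$ in place of $1-2\gamma$. The sharp lower bounds do use both tails, and intervals with unequal tails may be cheaper.

## 5 Supplementary File

## S1. Technical proofs

We use standard properties of $\mathrm{Ai}$ (Olver et al., 2010, Chapter 9). It is entire of order $3/2$, its zeros $-a_j$ are simple and negative, $\mathrm{Ai}''(y)=y\mathrm{Ai}(y)$, and $\mathrm{Ai}'(y)/\mathrm{Ai}(y)\sim-y^{1/2}$ as $y\to\infty$.

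Put $\psi=-\log f$ and $\Lambda(x)=x+1/x$ for $x>0$. Then $\psi'(x)=-2/x+O(x)$ at zero and $\psi'(x)\sim2x^{1/2}$ at infinity. In particular $f(x)=O(x^2)$, and $-\log\mathrm{pr}(\xi>x)\sim\tfrac43x^{3/2}$ as $x\to\infty$. The differential equation gives
$$\psi''=\tfrac12\psi'^2+2(a-x),\qquad |\psi^{(j)}|\le C\Lambda^j\quad(j=1,2,3). \tag{S1}$$
Hadamard's factorization gives $\psi''(x)=2\sum_j(x-a+a_j)^{-2}$. Together with the behavior of $\psi'$ at zero, this yields
$$\psi''(x)\ge2/x^2,\qquad \psi'(x)\ge-2/x. \tag{S2}$$
The functions $\mathrm{Ai}^2$ and $y\mathrm{Ai}^2$ have antiderivatives $y\mathrm{Ai}^2-\mathrm{Ai}'^2$ and $(\mathrm{Ai}\,\mathrm{Ai}'-y\mathrm{Ai}'^2+y^2\mathrm{Ai}^2)/3$. Hence $f$ is a density with mean $2a/3$. Integration by parts gives $E\psi''(\xi)=E\psi'(\xi)^2$, so by (S1),
$$E\xi=2a/3,\qquad E\psi''(\xi)=4a/3. \tag{S3}$$

For any design, the data at time $\tau$ have likelihood
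$$\exp\{\theta_pX_p(\tau)+\nu V(\tau)-\|\theta\|^2\tau/2\} \tag{S4}$$
relative to $\theta=0$.

### S1.1. Propositions 1 and 2

**Proof of Proposition 1.** Put $H(t,x)=x^2/t+\log(t/N)$ and $H_t=H\{t,X_p(t)\}$, so that (3) reads $H_t\ge B$. By time inversion, $Y(r)=rX_p(1/r)$ is $\theta_p$ plus a standard Brownian motion. Given $X_p(t)$, the process
$$\exp(H_{1/r}/2)=(Nr)^{-1/2}\exp\{Y(r)^2/(2r)\},\qquad r\ge1/t,$$
is a positive continuous local martingale, by Itô's formula. It tends to zero by the law of the iterated logarithm, which also shows that $\tau>0$. Optional stopping gives
$$\mathrm{pr}\Big\{\sup_{s\le t}H_s\ge h\ \Big|\ X_p(t)\Big\}=\min\{1,e^{(H_t-h)/2}\}. \tag{S5}$$
For $\theta_p=0$, $t=N$ and $h>0$, the expectation of (S5) is $2\Phi(-h^{1/2})+2h^{1/2}\phi(h^{1/2})=\mathrm{pr}(\chi^2_3>h)$. This proves (a).

Let $p(t,x)$ be the $N(\theta_pt,t)$ density. By (S5), for $t<N$ the subdensity of $X_p(t)$ on $\{\tau>t\}$ is $pS(H)$. The same formula holds at $t=N$ on $\{D=0\}$, which proves (b) for $D=0$.

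The function $S$ is twice continuously differentiable, with $2S''-S'=g$. For smooth $F$ with compact support in $(0,N)\times\mathbb R$, Dynkin's formula and integration by parts give
$$\begin{aligned}EF\{\tau,X_p(\tau)\}&=\iint(\partial_tF+\theta_p\partial_xF+\tfrac12\partial_x^2F)\,pS(H)\,dx\,dt\\&=\iint F\,p\,\Big(-\partial_t-\frac xt\partial_x+\frac12\partial_x^2\Big)S(H)\,dx\,dt\\&=\iint F\,p\,\frac{x^2}{t^2}\{2S''(H)-S'(H)\}\,dx\,dt .\end{aligned}$$
Thus $\{\tau,X_p(\tau)\}$ has density $(x/t)^2g(H)p$ on $t<N$. A crossing exactly at $N$ has probability zero. Substituting $x=yt^{1/2}$ proves (b).

Since $V$ is independent of $(X_p,B)$, given $R$ the variable $V(\tau)/\tau^{1/2}$ is $N(\nu\tau^{1/2},1)$ and independent of $Z_p$. Hence, given $R$, the pair $(Z_p,Z_s)$ has its fixed-sample normal law reweighted by $w_R(Z_p)$. Under the unweighted law, $T=Z_p-\rho Z_s$ is independent of $Z_s$. So given $(R,T)$, the density of $Z_s$ is proportional to $w_R(T+\rho y)\phi(y-\theta_s\tau^{1/2})$. Its distribution function evaluated at $Z_s$ is $G(\theta_s\tau^{1/2}-Z_s)$, which is therefore conditionally uniform. This proves (c).

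Put $\Delta=Z_p-\theta_p\tau^{1/2}$. The function $w_R$ is bounded and has a bounded continuous derivative. For bounded, locally absolutely continuous $F$ with $F'$ of at most linear growth, integration by parts gives
$$E\{F'(\Delta)-\Delta F(\Delta)\mid R\}=-E\{F(\Delta)(\log w_R)'(Z_p)\mid R\}. \tag{S6}$$
Take $F=1$ and use $E(Z_s-\theta_s\tau^{1/2}\mid R)=\rho E(\Delta\mid R)$ to obtain (d). ∎

**Proof of Proposition 2.** Fix $\theta\in\Theta$ and put $\zeta=\theta_pX_p(\tau)-\theta_p^2\tau/2-\lambda$. Then $e^{\zeta+\lambda}$ is the likelihood ratio of $\theta$ to $(0,\nu)$. By (C1), $E_\theta(e^{-\zeta};D=1)\le1$, and hence $E_\theta(\zeta^-;D=1)\le1$. By (C2),
$$-E_\theta(\zeta;D\ne1)\le\lambda\,\mathrm{pr}_\theta(D\ne1)+E_\theta e^{-\zeta-\lambda}\le2.$$
Wald's identity and (C3) give $E_\theta\zeta\le k$. Therefore $E_\theta(\zeta^+;D=1)\le k+3$. For $0<s\le1$ we have $|e^{-s\zeta}-1|\le s(\zeta^++e^{-\zeta})$, so
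$$E_\theta(|e^{-s\zeta}-1|;D=1)\le s(k+4).$$

Let $\theta'=\{(1-s)\theta_p,\nu\}$, whose secondary effect is $\theta_s'=\theta_s-\rho s\theta_p$. The likelihood ratio of $\theta'$ to $\theta$ is $e^{-s\zeta}$ times a positive function of $\tau$. Condition (1) at $\theta'$ thus implies
$$E_\theta[e^{-s\zeta}\{\mathbb 1(\hat L>\theta_s')-\gamma\};D=1]\le0.$$
Consequently $\mathrm{pr}_\theta(\hat L>\theta_s',D=1)\le\gamma\,\mathrm{pr}_\theta(D=1)+s(k+4)$. Applying (1) at $\theta$ to the upper limit, and using $\mathrm{pr}_\theta(D=1)\ge1/2$, we obtain
$$\mathrm{pr}_\theta(\hat L\le\theta_s',\ \hat U\ge\theta_s)\ge(1-2\gamma)/2-s(k+4).$$
Take $s=(1-2\gamma)/\{4(k+4)\}$. ∎

### S1.2. Main theorem: upper bounds

From here on, $\lambda$ is large and all estimates are uniform over $\theta\in\Theta$. Constants $C$ do not depend on $\alpha$ or $k$. A quantity is *negligible* if it is $O(\lambda^{-j})$ for every $j$.

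**Lemma S1.** *Define $\mu_L$ and $\mu_U$ by (4), with a measurable function $r:\mathbb R\to[0,1]$ in place of $s\mapsto w_R(Z_p+\rho s)$. Put $\omega=(\mu_U-\mu_L)/(2z)$.*

*(a) If $r\ge r_0>0$ on $[-d,d]$, where $0<d\le1$, then $\omega\le(zd)^{-1}\log\{1+2/(\gamma r_0)\}$.*

*(b) Suppose that $\delta>0$, $0\le\kappa\le C_1\delta^2$, and $|\log r(s)+\kappa s^2/2|\le C_1\delta^3|s|^3$ for $|s|\le1/(6\delta)$. Then, with $C$ depending only on $C_1$ and $\gamma$,*
$$\omega\le C(1+\delta),\qquad \omega\le1+\kappa/2+C\delta^{5/2}.$$

*Proof.* (a) Take $\mu=-x/d$ with $x=\log\{1+2/(\gamma r_0)\}$. The integral of $r(s)e^{\mu s-s^2/2}$ is at most $d/x$ over $s>0$, and at least $r_0e^{-1/2}(e^x-1)d/x$ over $[-d,0]$. Hence $1-G(\mu)\le\gamma$ and $\mu_L\ge-x/d$. By symmetry, $\mu_U\le x/d$.

(b) The first bound follows from (a) with $d=\min\{1,1/(6\delta)\}$. It implies the second when $\delta$ exceeds any fixed positive constant, so assume that $\delta$ is small. For all $s$,
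$$|r(s)-e^{-\kappa s^2/2}|\le C\delta^3|s|^3.$$
For $|s|\le1/(6\delta)$ this holds because the exponential is 1-Lipschitz on $(-\infty,0]$. For other $s$ it holds because both terms lie in $[0,1]$. It follows that
$$G(\mu)=\Phi\{-\mu(1+\kappa)^{-1/2}\}+O(\delta^3)$$
uniformly for $|\mu|\le z+1$. Since $G$ is monotone, $\omega=(1+\kappa)^{1/2}+O(\delta^3)$. ∎

Take $M$ and $N$ as in Theorem 3.1, so that $M$ is of order $k$. The $\chi^2_3$ tail formula above gives $c\ge2\lambda$ and $c=2\lambda+\log\lambda+O(1)$.

*Step 1: conditions (C1)–(C3).* Proposition 1 gives (C1). Put $t_0=c/(4\theta_p^2)<N$. Using (S5) and $\min(1,x)\le x^{1/2}$, for $t\le t_0$ we have
$$\mathrm{pr}(\tau\le t\mid\xi)\le Ee^{(H_t-c)/4}=2^{1/2}(t/N)^{1/4}e^{\theta_p^2t/2-c/4}\le2^{1/2}(t/N)^{1/4}e^{-c/8}. \tag{S7}$$
Since $N/t_0$ is bounded, each moment of $\log(N/\tau)$ given $\xi$ is bounded by a constant. On every outcome $Z_p^2\le B+\log(N/\tau)$. Wald's identity and (S3) give
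$$\tfrac12\theta_p^2E\tau=E\{\theta_pX_p(\tau)-\tfrac12\theta_p^2\tau\}\le\tfrac12EZ_p^2\le\frac c2+\frac{Ma}3+C=\lambda+k-\tfrac12\log\lambda+O(1). \tag{S8}$$
This proves (C3).

Next, $\mathrm{pr}(D=0)\le\mathrm{pr}(M\xi>\lambda)+\mathrm{pr}\{X_p(N)^2/N<4\lambda\}$. The first term is negligible because $\lambda/M\ge(a/3)\log\lambda$. The second is negligible because $\theta_pN^{1/2}\ge4\lambda^{1/2}$. Also $\mathrm{pr}(D=-1)\le\alpha$, since the likelihood ratio of $\theta$ to $(0,\nu)$ is at most one on that event. This proves (C2).

*Step 2: the event $D=0$.* The function $S$ is decreasing, $S\le1$, and $S(h)\ge\mathrm{pr}(\xi>h+1)/3$ because $M\ge1$. Lemma S1(a), with $d=1$ and $r_0=S\{(|Z_p|+1)^2\}$, gives $\omega\le C(1+|Z_p|)^3$. Thus $E(\omega^2;D=0)\le C\lambda^3$, and $E(\omega;D=0)$ is negligible by the Cauchy–Schwarz inequality.

*Step 3: the events $D=\pm1$.* We treat $D=1$; the other case follows by reflection. Put $\ell=\log w_R$ and $x=x(y)=\{y^2-c-\log(N/\tau)\}/M$, so that $x(Z_p)=\xi$. Where $w_R>0$,
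$$\begin{aligned}\ell'(y)&=\frac2y-\frac{2y}M\psi'(x),\\ \ell''(y)&=-\frac2{y^2}-\frac2M\psi'(x)-\frac{4y^2}{M^2}\psi''(x),\\ \ell'''(y)&=\frac4{y^3}-\frac{12y}{M^2}\psi''(x)-\frac{8y^3}{M^3}\psi'''(x).\end{aligned}$$
By (S2) and $y^2\ge Mx$, we have $\ell''\le4/(Mx)-8/(Mx)<0$. So $w_R$ is log-concave, and
$$r(s)=e^{-\rho s\ell'(Z_p)}\,w_R(Z_p+\rho s)/w_R(Z_p)$$
takes values in $[0,1]$. Using $r$ in (4) translates $\mu_L$ and $\mu_U$ equally and leaves $\omega$ unchanged.

Define
$$\delta=|Z_p|\Lambda(\xi)/M+1/|Z_p|,\qquad \kappa=-\rho^2\ell''(Z_p).$$
If $|y-Z_p|\le1/(6\delta)$, then $|y-Z_p|\le|Z_p|/6$ and $|x-\xi|\le1/\{2\Lambda(\xi)\}\le\xi/2$. On this range (S1) gives
$$|\ell^{(j)}(y)|\le C\delta^j\qquad(j=1,2,3). \tag{S9}$$
Hence Lemma S1(b) applies.

On $\{D\neq0\}$ we have $Z_p^2=c+M\xi+\log(N/\tau)$. We condition on $\xi$, use (S7), and note that $E\{\Lambda(\xi)^{5/2}(1+\xi)^{5/4}\}<\infty$. This yields
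$$E(\delta^q;D\ne0)\le C(\lambda^{1/2}/k)^q\qquad(1\le q\le5/2). \tag{S10}$$
The first bound in Lemma S1(b) and Step 2 now give $E\omega\le C(1+\lambda^{1/2}/k)$. This is the upper bound in (i).

For (ii), condition on $\xi$ again and use $\psi''\ge0$ and (S3):
$$\begin{aligned}\tfrac12E(\kappa;D\ne0)&\le\rho^2\Big[\frac1c+\frac{E|\psi'(\xi)|}M+\frac2{M^2}E\{(c+C+M\xi)\psi''(\xi)\}\Big]\\&=\{1+o(1)\}\,\rho^2\frac{4\lambda}{M^2}\cdot\frac{4a}3=\{A+o(1)\}\frac{\rho^2\lambda}{k^2}.\end{aligned} \tag{S11}$$
By (S10), $E(\delta^{5/2};D\ne0)=o(\lambda/k^2)$. The second bound in Lemma S1(b) and Step 2 complete the upper bound in (ii).

### S1.3. Main theorem: lower bounds

Consider any design satisfying (C1)–(C3) and any conditionally valid interval. We may assume that its limits are almost surely finite. The event $\{\tau\le t,D=1\}$ is determined by time $t$ and has probability at most $\alpha$ under $(0,\nu)$. The Neyman–Pearson lemma, (C2) and $\Phi^{-1}(1-\alpha)\ge(2\lambda)^{1/2}-1$ give
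$$\mathrm{pr}_\theta\{\theta_p\tau^{1/2}\le(2\lambda)^{1/2}-x\}\le1/\lambda+\Phi(1-x),\qquad x\ge0. \tag{S12}$$
In particular,
$$\mathrm{pr}_\theta\{\tau<\lambda/(2\theta_p^2)\}\le2/\lambda. \tag{S13}$$
Proposition 2 and (S13) give the lower bound in (i).

For (ii), we attach multipliers to the two constraints in (1). The multipliers may depend on both $\theta$ and $\tau$, because the constraints hold conditionally. The next lemma bounds the resulting Lagrangian separately for each data set.

**Lemma S2.** *Let $Y_1,Y_2$ be independent standard normal variables, $Y=\rho Y_1+\sigma Y_2$, and $\eta=\eta_0+Y_1$. Let $v$ satisfy $|v^{(j)}|\le C_1\varepsilon^{j+1}$ for $j=0,1,2$, and put $Q=v'-v^2/2$ and $C_0=1+\{1+2\gamma/\phi(z)\}/(2z)$. For small $\varepsilon$, all $\eta_0$, and all $u,l$ with $u+l\ge0$,*
$$\begin{aligned}&\min\Big(\frac{u+l}{2z},C_0\Big)+\frac{E[\{1+z\rho v(\eta)\}\{\mathbb 1(Y>u)-\gamma\}]}{2z\phi(z)}+\frac{E[\{1-z\rho v(\eta)\}\{\mathbb 1(Y<-l)-\gamma\}]}{2z\phi(z)}\\&\qquad\ge1+\rho^2EQ(\eta)-C\varepsilon^3,\end{aligned}$$
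*where $C$ depends only on $C_1$ and $\gamma$.*

*Proof.* Put $v_0=v(\eta_0)$ and $v_1=v'(\eta_0)$. Then $v(\eta)=v_0+v_1Y_1+O(\varepsilon^3Y_1^2)$ and $EQ(\eta)=v_1-v_0^2/2+O(\varepsilon^3)$. Also $E\{Y_1\mathbb 1(Y>u)\}=\rho\phi(u)$ and $E\{Y_1\mathbb 1(Y<-l)\}=-\rho\phi(l)$. Thus $2z$ times the left side equals $F_0+F_1+O(\varepsilon^3)$, where
$$\begin{aligned}F_0&=\min(u+l,2zC_0)+\{\Phi(-u)+\Phi(-l)-2\gamma\}/\phi(z),\\ F_1&=\big[z\rho v_0\{\Phi(-u)-\Phi(-l)\}+z\rho^2v_1\{\phi(u)+\phi(l)\}\big]/\phi(z).\end{aligned}$$

Put $d=\min(1,|u-z|+|l-z|)$. If $u+l\ge2zC_0$, then $F_0\ge2z+1$. Otherwise $F_0-2z$ is the integral of $|1-\phi(x)/\phi(z)|$ over the symmetric difference of $[-l,u]$ and $[-z,z]$. That set has length at least $\min(d,2z)$. The integrand is at least a positive multiple of $\min(1,\big||x|-z\big|)$. In both cases, therefore, $F_0\ge2z+c_1d^2$ for a constant $c_1>0$.

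Moreover $|F_1|\le C(\varepsilon d+\varepsilon^2)$ and $|Q|\le C\varepsilon^2$. The claim follows when $d\ge C_2\varepsilon$, for a sufficiently large constant $C_2$.

If $d<C_2\varepsilon$, write $u=z+x$ and $l=z+y$. Taylor expansion and completing the squares give
$$\begin{aligned}F_0+F_1&=2z+\tfrac z2(x^2+y^2)-z\rho v_0(x-y)+2z\rho^2v_1+O(\varepsilon^3)\\&\ge2z\{1+\rho^2(v_1-v_0^2/2)\}-C\varepsilon^3.\end{aligned}$$
This proves the lemma. ∎

**Lemma S3.** *For each $a'<a$, there are $d>0$ and a smooth compactly supported function $h$ such that $h'(x)-h(x)^2/2\ge2(a'-x)$ for all $x\ge-d$.*

*Proof.* Let $d=(a-a')/4$ and $h_0(x)=\psi'(x+3d)$. By (S1), $h_0'-h_0^2/2=2(a-3d-x)$. For $J>a$, take a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-d,J]$, vanishes outside $[-2d,2J]$, and satisfies $|\chi'|\le2/J$ on $[J,2J]$. Put $h=\chi h_0$. The inequality is immediate on $[-d,J]$ and on $[2J,\infty)$. On $[J,2J]$,
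$$h'-h^2/2\ge\chi(h_0'-h_0^2/2)+\chi'h_0\ge2(a-3d-x)-CJ^{-1/2}.$$
Choose $J$ so large that $CJ^{-1/2}\le2d$. ∎

Fix $a'\in(2a/3,a)$, take $h$ from Lemma S3, and set
$$m=k/(2\lambda)^{1/2},\qquad \varepsilon=2a/(3m),\qquad v(x)=\varepsilon h(\varepsilon x).$$
In case (ii), $\varepsilon\to0$ and $v$ satisfies the assumptions of Lemma S2.

Give $\theta$ the prior $N(\theta^*,t_1^{-1}I)$, where $\theta^*$ is the center of $\Theta$. Take $t_1$ to be a multiple of $\log\lambda$ large enough that $\mathrm{pr}(\theta\notin\Theta)\le1/\lambda$. Write $\bar E$ for expectation over both $\theta$ and the data. By (S4), for any stopping rule the posterior is $N\{\tilde\theta,(\tau+t_1)^{-1}I\}$, where $\tilde\theta$ is a function of the data. Hence $(Y_1,Y_2)=(\tau+t_1)^{1/2}(\theta-\tilde\theta)$ is standard normal and independent of the data.

Let $\tilde\theta_s=\rho\tilde\theta_p+\sigma\tilde\nu$. Apply Lemma S2 conditionally on the data, with
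$$\eta=\theta_p(\tau+t_1)^{1/2}-(2\lambda)^{1/2},\qquad u=(\tau+t_1)^{1/2}(\hat U-\tilde\theta_s),\qquad l=(\tau+t_1)^{1/2}(\tilde\theta_s-\hat L).$$
The events $\{Y>u\}$ and $\{Y<-l\}$ are the two coverage errors. Multiply the inequality by a bounded function $q(\tau)\ge0$ and take expectations. The factors $q(\tau)\{1\pm z\rho v(\eta)\}$ are nonnegative functions of $(\theta,\tau)$. By (1), both multiplier terms therefore have nonpositive expectation. Writing $\tilde\omega=(\tau+t_1)^{1/2}(\hat U-\hat L)/(2z)$, we obtain
$$\bar E\{q(\tau)\min(\tilde\omega,C_0)\}\ge\bar E\big[q(\tau)\{1+\rho^2Q(\eta)-C\varepsilon^3\}\big]. \tag{S14}$$

Now fix $\theta\in\Theta$. Jensen's inequality and (C3) give
$$E_\theta\eta\le(2\lambda+2k+\theta_p^2t_1)^{1/2}-(2\lambda)^{1/2}\le m+o(1).$$
Since $\eta\ge-(2\lambda)^{1/2}$, integrating (S12) gives $E_\theta\eta^-\le C$. Hence
$$E_\theta|\eta|\le m+C,\qquad \mathrm{pr}_\theta(\varepsilon\eta<-d)\to0. \tag{S15}$$
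Lemma S3 and the bound $|Q|\le C\varepsilon^2$ now give
$$E_\theta Q(\eta)\ge2\varepsilon^2\{a'-\varepsilon m-o(1)\}=\{A'-o(1)\}\frac{\lambda}{k^2},\qquad A'=\frac{16a^2}9\Big(a'-\frac{2a}3\Big). \tag{S16}$$

Take $q=1$ in (S14). By (S13) and the choice of prior, the left side is at most
$$\Big(1+\frac{C\log\lambda}{\lambda}\Big)\sup_{\theta\in\Theta}E_\theta\,\omega+\frac C\lambda .$$
By (S16), the right side is at least $1+\{A'-o(1)\}\rho^2\lambda/k^2$. Since $k\le\lambda/\log\lambda$, we have $(\log\lambda)/\lambda=o(\lambda/k^2)$. All remainders are uniform over designs and intervals. Letting $\alpha\to0$ and then $a'\uparrow a$, so that $A'\uparrow A$, proves the lower bound in (ii). This completes the proof of Theorem 3.1. ∎

### S1.4. Theorem 3.2 and Proposition 3

**Proof of Theorem 3.2.** The class of designs grows with $k$, so it suffices to consider $k=K\lambda^{2/3}$ for fixed $K>0$.

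*Necessity.* Suppose (6) holds along a sequence $\alpha\to0$. In (S14), take
$$q(\tau)=\min[\{2\lambda/(\tau+t_1)\}^{1/2},\theta_2].$$
Then $q(\tau)\tilde\omega\le(2\lambda)^{1/2}(\hat U-\hat L)/(2z)$. By (6), the left side of (S14) is at most $\bar E(\theta_p;\theta\in\Theta)+C/\lambda$.

For $\theta\in\Theta$,
$$q(\tau)=\min\Big\{\frac{\theta_p}{1+\eta(2\lambda)^{-1/2}},\theta_2\Big\}\ge\theta_p\{1-|\eta|(2\lambda)^{-1/2}\}.$$
By (S15), $E_\theta q(\tau)\ge\theta_p\{1-k/(2\lambda)-C\lambda^{-1/2}\}$, and $q(\tau)\to\theta_p$ in probability. The latter gives $E_\theta\{q(\tau)Q(\eta)\}=\theta_pE_\theta Q(\eta)+o(\varepsilon^2)$. The integrand on the right of (S14) is nonnegative, so we may restrict it to $\theta\in\Theta$. Using (S16), we obtain
$$0\ge-\frac k{2\lambda}+\frac{A'\rho^2\lambda}{k^2}+o(\lambda^{-1/3}).$$
Letting $A'\uparrow A$ shows that $K^3\ge2A\rho^2$.

*Sufficiency.* Let $K^3>2A\rho^2$, and use the attaining design of Theorem 3.1 with one change that excludes very small samples. If $\tau<1$, keep the decision, continue to time 2, and report $X_s(2)-X_s(1)\pm z$. This increment is independent of the data up to time 1, and the original design stops at time 2 with probability zero. Hence (1) is preserved. Condition (C3) is preserved by (S7) and the slack in (S8). Below, $\tau$ and $\omega$ refer to the original design.

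Write $n=n(\theta)$ and $\mathcal E=\{D=1,\tau\ge t_0\}$. By Step 1 of Section S1.2, the complement of $\mathcal E$ has negligible probability. The reported width is always at most $2z(1+\omega)$, and $E\omega^2\le C\lambda^3$ by Step 2 and (S10). The contribution of the complement to the expected width is therefore negligible.

On $\mathcal E$, the variable $\Delta=Z_p-\theta_p\tau^{1/2}$ satisfies
$$|\Delta|\le t_0^{-1/2}\sup_{t\le N}|X_p(t)-\theta_pt|,$$
and the right side has bounded moments of every order. Since $Z_p^2\ge2\lambda+M\xi$ on $\mathcal E$,
$$\Big(\frac n\tau\Big)^{1/2}=\frac{(2\lambda)^{1/2}}{Z_p}\Big(1+\frac{\Delta}{\theta_p\tau^{1/2}}\Big)\le\Big(1+\frac{M\xi}{2\lambda}\Big)^{-1/2}+\frac{C|\Delta|}{\lambda^{1/2}}. \tag{S17}$$
The first term on the right is at most one. By (S3), its expectation is $1-k/(2\lambda)+o(\lambda^{-1/3})$.

Multiply (S17) by $\omega$. For the first term, use $\omega\le1+\kappa/2+C\delta^{5/2}$ with (S10) and (S11). For the second, use the Cauchy–Schwarz inequality and $E(\omega^2;\mathcal E)\le C$, which follows from $\omega\le C(1+\delta)$ and (S10). The result is
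$$\frac{n^{1/2}}{2z}E_\theta(\hat U-\hat L)\le1-\frac k{2\lambda}+\frac{A\rho^2\lambda}{k^2}+o(\lambda^{-1/3}).$$
The right side is below one for small $\alpha$, which proves (6). ∎

**Proof of Proposition 3.** For a Borel set $\mathcal B$, the Stein equation
$$F'(x)-xF(x)=\mathbb 1(x\in\mathcal B)-\int_{\mathcal B}\phi$$
has a locally absolutely continuous solution with $|F|\le(\pi/2)^{1/2}$ (Chen et al., 2011, Lemma 2.4). By (S6) and (S9), on $\{D\ne0\}$ the law of $\Delta$ given $R$ is within $CE(\delta\mid R)$ of $N(0,1)$ in total variation.

Given $R$, the variable $Z_s-\theta_s\tau^{1/2}$ is $\rho\Delta$ plus an independent $N(0,\sigma^2)$ variable, so the same bound holds for it. Thus $E\,d_\theta(R)\le CE(\delta;D\neq0)+\mathrm{pr}(D=0)$. The claim follows from (S10) and Step 1 of Section S1.2. ∎
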